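\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\emin}{\epsilon_{\min}}
\newcommand{\tO}{\widetilde O}
\newcommand{\tOm}{\widetilde\Omega}
\newcommand{\tTh}{\widetilde\Theta}
\newcommand{\shrink}{\texttt{SHRINK}}
\newcommand{\scout}{\texttt{SCOUT}}
\newcommand{\filter}{\texttt{FILTER}}
\newcommand{\knock}{\texttt{KNOCKOUT}}
\newcommand{\dcomp}{\texttt{DCOMP}}
\newcommand{\lcomp}{\texttt{LCOMP}}

\title{Comparisons Cost One Batch:\\ Tight Regret Bounds for Batched Dueling Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the batched dueling bandit problem, a learner makes $T$ noisy pairwise comparisons among $K$ arms and receives the outcomes in only $B$ batches. Under strong stochastic transitivity, the known upper and lower bounds on regret differ by polynomial factors. We determine the optimal gap-dependent regret for every $K$, $T$ and $B\ge2$, up to factors polynomial in $B$ and $\log T$. For $B\ne3$ it is $K\min\{T^{1/B},(T/K)^{1/(B-1)}\}/\emin$, where $\emin$ is the smallest gap; three batches have their own formula. So, for $B\neq3$ and $T\le K^B$, comparisons cost exactly one more batch than numerical rewards. Assuming also the stochastic triangle inequality, we find the optimal regret for every even $B$ when the batch sizes are fixed in advance. At moderate horizons, comparisons then \emph{double} the number of batches, and both laws hold for minimax regret as well. Finally, we show that four extra batches remove the polynomial overhead in $K$ from the known instance-dependent bounds.
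\end{abstract}

\section{Introduction}

The $K$-armed dueling bandit problem \cite{YBKJ12} models learning from preferences. The learner picks two alternatives, such as two search rankers, and observes which one a user prefers. Large systems cannot update after every such observation. This led Agarwal, Ghuge and Nagarajan \cite{AGN22} to introduce \emph{batched} dueling bandits, and to ask how regret trades off against the number of updates.

Their main results concern transitive preferences. They obtain regret $\tO(KT^{1/B}/\emin)$, but with $2B+1$ batches. With about $B$ batches, their bounds lose a power of $K$. Both losses have the same cause. An arm can only be evaluated against an opponent, and finding a good opponent itself takes rounds of interaction. For multi-armed bandits this difficulty is absent, and the trade-off is known \cite{PRCS16,GHRZ19}. How many batches does it cost to learn from comparisons instead of rewards?

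We answer this question with matching upper and lower bounds. The answer depends on whether the learner may choose the batch sizes as it goes, which makes essentially no difference for multi-armed bandits \cite{GHRZ19}. In the main regime, a learner that may do so needs \emph{one more} batch, and a learner that may not needs \emph{twice as many}.

\subsection{Preliminaries}

There are $K\ge2$ arms and a known horizon $T\ge K$. In each step the learner compares two arms $i,j$, possibly equal, and $i$ wins with probability $\frac12+\eps_{i,j}$, independently of the past. Here $\eps_{j,i}=-\eps_{i,j}$. We call the (unknown) best arm $1$, and $\eps_j=\eps_{1,j}$ is the \emph{gap} of arm $j$. As in \cite{YBKJ12,AGN22b}, the best arm is unique: $\eps_j>0$ for $j\ne1$. Comparing $i$ with $j$ costs $(\eps_i+\eps_j)/2$, and the regret $R(T)$ is the total cost. Write
\[
\emin=\min_{j\ne1}\eps_j,\qquad H=\sum_{j\ne1}\frac1{\eps_j},\qquad\text{so that}\quad K\le H\le K/\emin .
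\]

\emph{Strong stochastic transitivity} (SST) holds if there is an unknown linear order $\succeq$, with arm $1$ on top, such that $\eps_{i,k}\ge\max\{\eps_{i,j},\eps_{j,k}\}\ge0$ whenever $i\succeq j\succeq k$. The \emph{stochastic triangle inequality} (STI) adds that $\eps_{i,k}\le\eps_{i,j}+\eps_{j,k}$ for these triples. We say that $i$ is \emph{above} $j$ if $i\succeq j$ and $i\ne j$. With $x^+=\max\{x,0\}$, checking the possible positions of $j$ gives
\begin{align}
\text{under SST:}\quad&\eps_{i,j}\ge\eps_{k,j}&&\text{for all $i\succeq k$ and all $j$},\label{eq:mono}\\
\text{under SST and STI:}\quad&\eps_{i,k}\le\eps_{i,j}^++\eps_{j,k}^+&&\text{for all $i,j,k$}.\label{eq:tri}
\end{align}
By \eqref{eq:mono}, gaps are nondecreasing down the order, and $-\eps_i\le\eps_{i,j}\le\eps_j$.

\subsection{Batch Policies}

A $B$-batch policy has a grid $0=t_0\le t_1\le\dots\le t_B=T$. It chooses comparisons $t_{r-1}+1,\dots,t_r$ using only its own randomness and the first $t_{r-1}$ outcomes. The grid is \emph{adaptive} if $t_r$ is chosen in the same way; this is the model of \cite{AGN22} and our default. The grid is \emph{fixed} if it depends only on $K,T,B$.

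We rate a policy by the supremum, over instances, of one of three quantities: $\emin\E[R(T)]$ (\emph{gap-dependent regret}), $\E[R(T)]/H$ (\emph{instance ratio}), or $\E[R(T)]$ (\emph{minimax regret}). The symbols $\tO,\tOm,\tTh$ hide fixed polynomials in $B$ and $\log T$; the interesting range is $B=O(\log T)$.

For multi-armed bandits with rewards in $[0,1]$ and $b$ batches, on either kind of grid, the arguments of \cite{GHRZ19} give the optimal gap-dependent and minimax rates\footnote{The formulas in \cite{GHRZ19} differ slightly because gaps up to $\sqrt K$ are allowed there. We use these rates only as benchmarks.}
\[
\Gamma_b=K(T/K)^{1/b}\qquad\text{and}\qquad\Psi_b=K(T/K)^{1/(2-2^{1-b})}.
\]

\subsection{Results and Techniques}

Table~\ref{tab} summarizes our results in one regime. The first theorem covers all parameters.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
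\begin{tabular}{|c|c|c|c|}
\hline
Regret & Rewards (prior work) & \textbf{Duels, adaptive grid} & \textbf{Duels, fixed grid}\\\hline
Gap-dependent & $\Gamma_B$ & $\Gamma_{B-1}$ & $\Gamma_{B/2}$\\\hline
Minimax & $\Psi_B$ & $\Psi_{B-1}$ & $\Psi_{B/2}$\\\hline
\end{tabular}
\caption{Optimal rates under SST and STI, for even $B\ge6$ and $T\le K^2$.}\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
For every $B\ge2$, the optimal gap-dependent regret under SST, with or without STI, is
\[
\tTh\Big(K\min\big\{T^{1/B},\,(T/K)^{1/(B-1)}\big\}\Big)\ \text{ if }B\ne3,\qquad
\tTh\Big(\min\big\{T,\,K^{4/5}T^{2/5},\,KT^{1/3}\big\}\Big)\ \text{ if }B=3.
\]
\end{theorem}

For $T\le K^B$ the first expression is $\Gamma_{B-1}$. For $T\ge K^B$ it is $KT^{1/B}$, the rate of the lower bound stated in \cite{AGN22}. That statement needs such a restriction on $T$: at $T=K$ it would exceed the trivial upper bound $T$. We therefore prove all our lower bounds from scratch.

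\begin{theorem}\label{thm:fixed}
For every even $B$, the optimal gap-dependent regret on a fixed grid, under SST and STI, is
\[
\tTh\Big(\min\big\{K(T/K)^{2/B},\ KT^{2/(B+2)},\ K^2(T/K^2)^{1/B}\big\}\Big).
\]
\end{theorem}

For $T\le K^{B/2+1}$ this is $\Gamma_{B/2}$. So doubling the number of batches, as \cite{AGN22} does, is unavoidable on a fixed grid and unnecessary on an adaptive one. For example, let $T=K^2$ and $B=10$. The best bound in \cite{AGN22} is $K^{3/2}$. The optimum is $K^{6/5}$ on a fixed grid and $K^{10/9}$ on an adaptive grid.

\begin{theorem}\label{thm:inst}
Let $B\ge2$. Under SST, $B$ batches suffice for $\E[R(T)]=\tO((KT)^{1/B}H)$. This instance ratio is optimal when $T\ge K^{3B}$, even under STI. Under SST and STI, $B+4$ batches suffice for $\E[R(T)]=\tO(T^{1/B}H)$.
\end{theorem}

The previous ratio with $B+m$ batches was $\tO\big((mK^\eta+K^{(1-\eta)^m})T^{1/B}\big)$ for $\eta\in(0,1)$ \cite{AGN22}. It loses a power of $K$ for every constant $m$.

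\begin{theorem}\label{thm:minimax}
Under SST, for $B\ge4$, the optimal minimax regret is $\tOm(\Psi_B)$ and $\tO(\Psi_{B-2})$. Under SST and STI, it is $\tTh(\Psi_{B-1})$ when $B\ge6$ and $T\le K^{1+2^{B-6}}$. On a fixed grid, under SST and STI, it is $\tTh(\Psi_{B/2})$ when $B$ is even and $T\le K^2$.
\end{theorem}

Our algorithms first postpone the search for a good opponent. They compare each pair of active arms about $w$ times on average, where $w$ may be far below $1$. From these data alone they extract a set $A$, containing the best arm, whose average gap is at most $(w|A|)^{-1/2}$. This guarantee is weak when $A$ is small, but then the next batch can be small too, and the two effects cancel. The search for an opponent takes place only at the end. It uses seed sets of all sizes, ranked one batch ahead of time, with smaller sets ranked more accurately. The more expensive the remaining candidates are to compare, the fewer of them there are.

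The lower bounds plant \emph{two} good arms that look identical to all other arms. One batch is spent discovering the pair, and another deciding between its members. An adaptive grid can keep this second batch short. A fixed grid has to allow for it at every scale.

We have not optimized logarithmic factors. Odd $B$ in Theorem~\ref{thm:fixed} is determined only to within one batch, and the exact rates outside the ranges in Theorems~\ref{thm:inst} and~\ref{thm:minimax} remain open.

\section{Related Work}

Yue et al.\ \cite{YBKJ12} introduced dueling bandits under SST and STI and obtained sequential regret $O(K\log T/\emin)$. Saha and Gaillard \cite{SG22} obtained $O(H\log T)$ assuming only a Condorcet winner. Scoring an arm against a random active opponent is the idea behind Beat-the-Mean \cite{YJ11}; such scores were recently used for replicable elimination under SST \cite{DSGSB26}. Our first subroutine runs many rounds of this elimination on the data of a single batch.

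The closest work is \cite{AGN22}, from which we take the plan of eliminating arms with a random seed set and then comparing all surviving pairs. Its sequel \cite{AGN22b} treats the Condorcet setting, with an additive term of order $T^{1/B}K^2/\emin^2$. Batched multi-armed bandits were studied in \cite{PRCS16,GHRZ19,EKMM21}. We use their geometric and minimax schedules, and we handle adaptive grids in lower bounds by the threshold-crossing events of \cite{GHRZ19}.

Selection in few rounds goes back to \cite{Val75,Rei85}; see \cite{BMW16,AAAK17,BMP19} for noisy versions. At a known constant noise level, finding the maximum in one, two and three rounds takes about $K^2$, $K^{4/3}$ and $K$ comparisons \cite{BMP19}. Preparing pivots a round early is an idea from this literature. In our problem the gaps are unknown and the cost of a comparison depends on them. We also use knockout tournaments, analyzed under STI in \cite{FOPS17}, and the exponential mechanism \cite{MT07}.

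\section{Algorithms for Batched Dueling Bandits}

Let $\ell=\lceil5\log_2T\rceil$. To \emph{estimate $\eps_{i,j}$ to within $\tau$}, we compare $i$ and $j$ exactly $\lceil\ell/\tau^2\rceil$ times, and let $\hat\eps_{i,j}$ be the fraction won by $i$ minus $\frac12$. We put $\hat\eps_{i,i}=0$. Every run is cut off after $T$ comparisons, which can only lower its regret.

Let $\mu(A)$ be the average gap of the arms in $A$. We call $A$ \emph{$w$-certified} if
\[
1\in A\qquad\text{and}\qquad w\,|A|\,\mu(A)^2\le1 .
\]
The initial set $A_0=[K]$ is $w_0$-certified for $w_0=1/K$.

A \emph{soft winner} of a nonempty set $S$ at tolerance $\sigma\le1$ is chosen as follows. Estimate all pairs in $S$ to within $\eta=\sigma/\ell$, put $\hat d_j=\max_{i\in S}\hat\eps_{i,j}$, and draw $j\in S$ with probability proportional to $\exp(-\hat d_j/\eta)$.

\subsection{Diluted Comparisons}

The subroutine \shrink\ (Algorithm~\ref{alg:shrink}) uses one batch. We call its parameter $w$ the \emph{intensity}.

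\begin{algorithm}[h]
\caption{\shrink$(A,w)$}\label{alg:shrink}
\begin{algorithmic}[1]
\State Collect $\ell$ independent samples in one batch. In each sample, every $i\in A$ is compared with $\lceil200\ell w|A|\rceil$ opponents drawn independently and uniformly from $A$.
\State $U\gets A$
\For{$t=1,\dots,\ell$}
\State \textbf{if} $w|U|\le1$ \textbf{then return} $U$
\State $\tau\gets1/(10\sqrt{w|U|})$
\State for $i\in U$: $\hat b_i\gets$ (win rate of $i$ against its opponents in sample $t$ that lie in $U$) $-\frac12$
\State \textbf{if} $\max_{j\in U}\hat b_j\le9\tau$ \textbf{then return} $U$
\State $U\gets\{i\in U:\hat b_i\ge\max_{j\in U}\hat b_j-2\tau\}$
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm \dcomp\ takes intensities $w_r$ and an accuracy $X$. In batch $r\le B-2$ it computes $A_r=\shrink(A_{r-1},w_r)$. If $w_{B-2}|A_{B-2}|\ge X$, it then compares uniformly random arms of $A_{B-2}$ until time $T$. Otherwise it finds a soft winner of $A_{B-2}$ at tolerance $X^{-1/2}$ in batch $B-1$, and compares that arm with itself in batch $B$.

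The \emph{geometric schedule with ratio $q\ge1$} is $w_r=q^r/K$ and $X=T/(qK)$. When we aim for gap-dependent regret $qK$, we may assume $X\ge1$, since otherwise every policy achieves it.

\begin{theorem}\label{thm:dcomp}
Assume SST and use the geometric schedule.
\begin{itemize}
\item[(a)] With $q=(KT)^{1/B}$, running \shrink\ in all $B$ batches gives $\E[R(T)]=\tO(qH)$.
\item[(b)] With $q=T^{1/B}$, or with $B=3$ and $q=T^{2/5}K^{-1/5}$, \dcomp\ has gap-dependent regret $\tO(qK)$.
\end{itemize}
\end{theorem}

\subsection{Look-Ahead Comparisons}

An arm $p$ is a \emph{$(\sigma,M)$-pivot for $A$} if at most $M$ arms $i\in A$ have $\eps_{i,p}>\sigma$. Two subroutines produce pivots, and a third uses them.

\paragraph{\scout$(A,w)$.} For each $\sigma\in\{2^{-1},\dots,2^{-\ell}\}$, form a seed set $S_\sigma$ by including each arm of $A$ independently with probability $\alpha_\sigma=\min\{1,\ell\sigma\sqrt w\}$. In one batch, estimate all pairs in each $S_\sigma$ to within $\sigma/\ell$. After the batch we are given a set $A'\subseteq A$. For each $\sigma$, use these estimates to draw a soft winner $p_\sigma$ of $S_\sigma\cap A'$ at tolerance $\sigma$. If this set is empty, draw $p_\sigma$ uniformly from $A'$. The $p_\sigma$ are the \emph{scouted pivots for $A'$}.

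\paragraph{\knock$(G,h,X)$.} This works on sets $A\supseteq A'\supseteq A''$ that are revealed one after another. It uses tolerance $\sigma=1/(8\sqrt X)$. Draw $G$ groups, each consisting of $h$ independent uniform samples from $[K]$. The \emph{first stage} estimates, within each group, all pairs of arms that lie in $A$; it is empty if $h=1$. Then each group that meets $A'$ names a soft winner among its arms in $A'$. The \emph{second stage}, one batch later, finds a soft winner $p$ of the group winners. Let $M=\ell K/(Gh)$. The output is $p$ if $|A''|>2M$, and a uniformly random arm of $A''$ otherwise.

\paragraph{\filter$(A,P,X)$.} In one batch, estimate $\eps_{i,p}$ to within $\tau=1/(10\sqrt X)$ for all $i\in A$ and $p\in P$. Put
\[
g=\min_{p\in P}\max_{i\in A}\hat\eps_{i,p},\qquad C=\{i\in A:\hat\eps_{i,p}\ge g-2\tau\text{ for all }p\in P\},
\]
and let $p^*$ attain the minimum. If $g\le6\tau$, the call \emph{accepts} and sets $\gamma=X^{-1/2}$. Otherwise it \emph{rejects} and sets $\gamma=2g$, which lies in $(X^{-1/2},1]$.

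\begin{algorithm}[h]
\caption{\lcomp\ (\textsc{Look-Ahead Comparisons}), for $B\ge4$}\label{alg:lcomp}
\begin{algorithmic}[1]
\State \textbf{Input:} intensities $w_1,\dots,w_{B-3}$ and accuracy $X$
\State batches $r=1,\dots,B-3$: $A_r\gets\shrink(A_{r-1},w_r)$
\State also in batch $B-3$: run $\scout(A_{B-4},w_{B-3})$; let $P$ be its pivots for $A_{B-3}$
\State batch $B-2$: run $\filter(A_{B-3},P,X)$ to get $p^*$ and $C$
\State batch $B-1$: if it rejected, replace $p^*$ by a soft winner of $C$ at tolerance $X^{-1/2}$
\State batch $B$: compare $p^*$ with itself until time $T$
\end{algorithmic}
\end{algorithm}

Our main algorithm is \lcomp\ (Algorithm~\ref{alg:lcomp}). For minimax regret we use the \emph{minimax schedule of length $b$}:
\[
a=\Psi_b/K,\qquad z_r=a^{2-2^{1-r}},\qquad w_r=z_r/K,\qquad X=z_{b-1}.
\]
Note that $z_0=1$, $z_r=a\sqrt{z_{r-1}}$ and $z_b=T/K$.

\begin{theorem}\label{thm:lcomp}
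Assume SST and $B\ge4$.
\begin{itemize}
\item[(a)] With the geometric schedule and $q=(T/K)^{1/(B-1)}$, \lcomp\ has gap-dependent regret $\tO(qK)$.
\item[(b)] With the minimax schedule of length $B-2$, it has minimax regret $\tO(\Psi_{B-2})$.
\item[(c)] Assume also STI, $B\ge6$ and $T\le K^{1+2^{B-6}}$. Use the minimax schedule of length $B-1$. Add to $P$ the output of $\knock(\lceil K^{1/3}\rceil,\lceil K^{1/6}\rceil,X)$, run in batches $B-4$ and $B-3$ on the sets $A_{B-5},A_{B-4},A_{B-3}$. Then the minimax regret is $\tO(\Psi_{B-1})$.
\end{itemize}
\end{theorem}

Algorithm \texttt{LCOMP2} looks ahead in every batch. Let $q=T^{1/B}$ and $k_r=|A_r|$, and number the batches from $0$. Batch $0$ runs $\scout(A_0,1/K)$. Two phases follow.
\begin{itemize}
\item \emph{Phase I.} While $k_{r-1}\ge64q^3$, batch $r$ runs $\filter(A_{r-1},P,q^r)$, where $P$ holds the pivots for $A_{r-1}$ scouted in batch $r-1$. Its outputs $C,\gamma$ become $A_r,\gamma_r$. The same batch runs $\scout(A_{r-1},q^r/k_{r-1})$.
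\item \emph{Phase II.} Let $r^*$ be the first index with $k_{r^*}<64q^3$. Each batch $r>r^*$ computes $A_r=\shrink(A_{r-1},q^r/k_{r^*})$.
\end{itemize}

\begin{theorem}\label{thm:lcomp2}
Under SST and STI, \texttt{LCOMP2} uses at most $B+4$ batches and has $\E[R(T)]=\tO(T^{1/B}H)$.
\end{theorem}

Together with the trivial bound $T$, these three theorems give all the adaptive-grid upper bounds in Theorems~\ref{thm:main}, \ref{thm:inst} and~\ref{thm:minimax}.

\section{Regret Analysis}\label{sec:analysis}

We assume SST throughout. In every call, $w\le T^2$, $1\le X\le T$ and $G,h\le K$. By Hoeffding's inequality, an estimate misses its stated accuracy with probability at most $2e^{-2\ell}$, and $e^{-\ell}\le T^{-7}$.

Each lemma below concerns one call, conditioned on the past. ``With high probability'' (w.h.p.) means with probability $1-O(1/T)$. It always follows from a union bound over $O(\ell K^3)$ events of probability $O(Ke^{-\ell})$. A \emph{failure} is an inaccurate estimate or any other of these events. After a failure, the algorithm may complete its batches arbitrarily. There are $O(B)$ calls, so failures add $O(B)$ to the expected regret. Hence, in all expectations below, we count the regret of a batch (or the gap of a pivot) as zero if a failure precedes it.

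\begin{lemma}\label{lem:shrink}
If $1\in A$, then w.h.p.\ $\shrink(A,w)$ returns a $w$-certified set. Its expected regret is $\tO(w|A|^2\mu(A)+K)$.
\end{lemma}
\begin{proof}
Each arm takes part in $\tO(w|A|+1)$ comparisons in expectation, which gives the regret bound.

Consider iteration $t$, and assume inductively that $1\in U$. Put $k=|U|$ and $\mu=\mu(U)$. If $wk\le1$, then $U$ is certified. Otherwise let $b_i=\frac1k\sum_{j\in U}\eps_{i,j}$. The set $U$ is independent of sample $t$. So the number of opponents of $i$ in $U$ is binomial with mean at least $200\ell wk\ge200\ell$. By Chernoff's bound it is at least $100\ell wk=\ell/\tau^2$ w.h.p., and then $|\hat b_i-b_i|\le\tau$ w.h.p. By \eqref{eq:mono} and antisymmetry,
\[
\max_{i\in U}b_i=b_1=\mu,\qquad b_i\ge-\eps_i,\qquad\sum_{i\in U}b_i=0 .
\]
If the iteration returns, then $\mu\le10\tau$, so $U$ is certified.

Otherwise $\mu>8\tau$. The next set $U'$ contains arm $1$, and all its arms have $b_i\ge\mu-4\tau\ge\mu/2$. With $\theta=|U'|/k$,
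\[
\sum_{i\in U\setminus U'}\eps_i\ \ge\ -\sum_{i\in U\setminus U'}b_i\ =\ \sum_{i\in U'}b_i\ \ge\ \frac\theta2\,k\mu .
\]
So the potential $\Phi=|U|\sum_{i\in U}\eps_i$ is multiplied by at most $\theta(1-\theta/2)\le\frac12$. Initially $\Phi\le T^2/2$. An iteration that does not return starts with $\Phi>8\tau k^2\ge0.8/T$. Since $2^\ell\ge T^5$, one of the $\ell$ iterations returns.
\end{proof}

Let $A$ be $w$-certified with $|A|\ge2$. Then $\emin\le2\mu(A)$. Also, $(|A|-1)^2\le H|A|\mu(A)$ by Cauchy--Schwarz, so $|A|/\mu(A)\le4H$. Hence
\begin{equation}\label{eq:cert}
\emin\,|A|\,\mu(A)\le2/w,\qquad w|A|^2\mu(A)\le4H,\qquad|A|\,\mu(A)\le\sqrt{K/w}.
\end{equation}
These bounds are trivial for $A=\{1\}$. In particular, a call $\shrink(A,qw)$ on a $w$-certified set has expected regret $\tO(qH)$.

The next lemma shows that a soft winner is both nearly unbeaten and cheap to use. The second property lets us dispense with STI.

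\begin{lemma}\label{lem:soft}
A soft winner $p$ of $S$ at tolerance $\sigma$ has $\E[\eps_p]\le e^2\mu(S)$, and w.h.p.\ $\eps_{i,p}\le\sigma$ for all $i\in S$.
\end{lemma}
\begin{proof}
Let $y$ be the top arm of $S$, and let $d_j=\eps_{y,j}=\max_{i\in S}\eps_{i,j}$. Let $\pi$ be the distribution on $S$ with $\pi_j\propto e^{-d_j/\eta}$. Given accurate estimates, $|\hat d_j-d_j|\le\eta$, so $\Pr(p=j)\le e^2\pi_j$. Since $d_y=0$, any $j$ with $d_j>\sigma$ has $\pi_j\le e^{-\ell}$. Going down the order, $\pi_j$ is nonincreasing and $\eps_j$ is nondecreasing. Chebyshev's sum inequality gives $\sum_j\pi_j\eps_j\le\mu(S)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dcomp}]
By Lemma~\ref{lem:shrink} and \eqref{eq:cert}, each $A_r$ is $w_r$-certified and each call to \shrink\ has expected regret $\tO(qH)$. In (a) we have $w_B=T$, so the horizon is reached by batch $B$. This proves (a).

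For (b), recall that $\emin H\le K$, and let $A=A_{B-2}$ and $w=w_{B-2}$. If $w|A|\ge X$, the remaining steps contribute at most $\emin T\mu(A)\le2T/X=2qK$, by \eqref{eq:cert}.

Otherwise $|A|\le\min\{K,X/w\}$, and batch $B-1$ contributes $\tO(\emin X|A|^2\mu(A))=\tO(|A|X/w)$. If $q=T^{1/B}$, then $X/w=q$. If $B=3$ and $q=T^{2/5}K^{-1/5}$, then $(X/w)^2=T^2/q^4=qK$. In both cases $|A|X/w\le qK$. Since $1\in A$, the soft winner has $\eps_p\le X^{-1/2}$. So batch $B$ contributes at most $\emin T\eps_p\le T\eps_p^2\le qK$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:lcomp} and~\ref{thm:lcomp2}}

In our algorithms, the set $A'$ given to \scout\ or \knock\ is computed from other comparisons. Given the past, it is therefore independent of the seeds or groups, and of the outcomes inside them. We condition on $A'$ when analyzing the pivots.

\begin{lemma}\label{lem:scout}
$\scout(A,w)$ has expected regret $\tO(w|A|^2\mu(A))$. For each $\sigma$, we have $\E[\eps_{p_\sigma}]\le e^2\mu(A')$, and w.h.p.\ $p_\sigma$ is a $(\sigma,1/(\sigma\sqrt w))$-pivot for $A'$.
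\end{lemma}
\begin{proof}
At scale $\sigma$, each pair in $A$ is compared $\alpha_\sigma^2\lceil\ell^3/\sigma^2\rceil=\tO(w)$ times in expectation. Let $S=S_\sigma\cap A'$. By symmetry $\E[\mu(S)\mid S\ne\emptyset]=\mu(A')$, so Lemma~\ref{lem:soft} bounds the expected gap.

Let $U$ be the set of arms of $A'$ that are above all arms of $S$. If $\alpha_\sigma=1$, then $U$ is empty. Otherwise, $|U|\ge\ell/\alpha_\sigma=1/(\sigma\sqrt w)$ requires $S$ to miss the top $\lceil\ell/\alpha_\sigma\rceil$ arms of $A'$. This has probability at most $e^{-\ell}$. For $i\in A'\setminus U$, some $y\in S$ has $y\succeq i$, and so $\eps_{i,p_\sigma}\le\eps_{y,p_\sigma}\le\sigma$.
\end{proof}

\begin{lemma}\label{lem:knock}
Assume STI. W.h.p.\ the output of \knock\ is a $(1/(4\sqrt X),2M)$-pivot for $A''$. Moreover, it is either a uniform arm of $A''$ or has gap at most $2\mu(A'')+X^{-1/2}$. The two stages make $\tO(XGh^2)$ and $\tO(XG^2)$ comparisons. Their expected regrets are
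\[
\tO\big(XG(h/K)^2|A|^2\mu(A)\big)\qquad\text{and}\qquad\tO\big(XG^2\sqrt{h|A'|/K}\;\mu(A')\big).
\]
\end{lemma}
\begin{proof}
The claims about the output are trivial if $|A''|\le2M$, so assume otherwise. The $Gh$ draws miss the top $\lceil M\rceil$ arms of $A'$ with probability at most $e^{-\ell}$. So w.h.p.\ the top drawn arm $y\in A'$ has at most $M$ arms of $A'$ above it. Let $y'$ be the winner of a group containing $y$. Then $\eps_{y,y'}\le\sigma$ and $\eps_{y',p}\le\sigma$, so $\eps_{y,p}\le2\sigma$ by \eqref{eq:tri}. By \eqref{eq:mono}, only arms above $y$ can beat $p$ by more than $2\sigma$. At least half of $A''$ is not above $y$, so $\eps_y\le2\mu(A'')$. Finally, $\eps_p\le\eps_y+2\sigma$ by \eqref{eq:tri}.

The comparison counts are immediate. A given pair lies in a given group with probability at most $(h/K)^2$, which gives the first regret bound. The groups meet $A'$ independently, each with probability $\lambda\le\min\{1,h|A'|/K\}$. Given that a group meets $A'$, its winner has expected gap at most $e^2\mu(A')$, by symmetry and Lemma~\ref{lem:soft}. So the second stage has expected regret $\tO(XG^2\lambda^2\mu(A'))$, and $\lambda^2\le\sqrt\lambda$.
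\end{proof}

\begin{lemma}\label{lem:filter}
Let $1\in A$. W.h.p.\ $\filter(A,P,X)$ has $1\in C$, and the following hold.
\begin{itemize}
\item[(a)] If it accepts, then $\eps_{p^*}\le\gamma$. Under STI, all arms of $C$ have gap at most $\gamma$.
\item[(b)] If it rejects, all arms of $C$ have gap at most $\gamma$. If $P$ contains a $(\sigma,M')$-pivot for $A$ with $\sigma\le\gamma/4$, then $|C|\le M'$. In particular, if $P$ contains the pivots for $A$ scouted at intensity $w$, then
\begin{equation}\label{eq:key}
|C|\,\gamma\le8/\sqrt w .
\end{equation}
\end{itemize}
The regret of the call is $\tO\big(X|A|\sum_{p\in P}(\mu(A)+\eps_p)\big)$.
\end{lemma}
\begin{proof}
The regret bound is immediate. By \eqref{eq:mono}, $\max_{i\in A}\hat\eps_{i,p}$ is within $\tau$ of $\eps_p$. Hence $1\in C$ and $\eps_{p^*}\le g+\tau$. Also $\eps_{i,p}\ge g-3\tau$ for all $i\in C$ and $p\in P$.

If $g\le6\tau$, then $\eps_{p^*}\le7\tau\le\gamma$. Under STI, \eqref{eq:tri} gives $\eps_i\le g+\tau+(3\tau-g)^+\le7\tau$ for $i\in C$.

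If $g>6\tau$, then $\eps_{i,p}>g/2=\gamma/4$ for all $i\in C$ and $p\in P$. This gives $|C|\le M'$. It also shows that each $i\in C$ is above $p^*$, so $\eps_i\le g+\tau\le\gamma$. For \eqref{eq:key}, apply Lemma~\ref{lem:scout} to the scale $\sigma\in(\gamma/8,\gamma/4]$, which exists because $T^{-1/2}\le\gamma\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcomp}]
Let $A=A_{B-3}$ and $w=w_{B-3}$, so that $A$ is $w$-certified. By Lemmas~\ref{lem:scout} and~\ref{lem:filter}, the scouted pivots cause expected regret $\tO(X|A|\mu(A))$ in batch $B-2$. Batch $B-1$ is empty or has regret $\tO(X|C|^2\gamma)$. The arm used in batch $B$ has gap at most $X^{-1/2}$.

\paragraph{Part (a).} Here $X=q^{B-2}$ and $X/w=qK$. By \eqref{eq:cert}, each of the first $B-3$ batches has expected regret $\tO(qH)$. After multiplying by $\emin$, batch $B-2$ contributes $\tO(X/w)$, again by \eqref{eq:cert}. If batch $B-1$ has positive regret, then $\emin\le\gamma$. So it contributes $\tO(X|C|^2\gamma^2)=\tO(X/w)$, by \eqref{eq:key}. Batch $B$ contributes at most $T/X=qK$.

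\paragraph{Parts (b) and (c).} By \eqref{eq:cert}, the calls to \shrink\ and \scout\ in batch $r\le B-3$ have expected regret $\tO(w_rK\sqrt{K/w_{r-1}})=\tO(aK)$. In both parts $X\le z_{B-2}$, so
\[
X\sqrt{K/w}\le Kz_{B-2}/\sqrt{z_{B-3}}=aK .
\]
This bounds the regret due to the scouted pivots in batch $B-2$. Batch $B$ has regret at most $T/\sqrt X=aK$. By \eqref{eq:key}, batch $B-1$ has regret $\tO(X|C|/\sqrt w)$. This is $\tO(aK)$ provided that $|C|=\tO(\sqrt K)$. In (b), \eqref{eq:key} gives $|C|\le8\sqrt{X/w}=8\sqrt K$. In (c), Lemmas~\ref{lem:knock} and~\ref{lem:filter} give $|C|\le2\ell\sqrt K$.

It remains to pay for \knock\ in (c). Let $u=z_{B-1}/z_{B-2}=(T/K)^{1/(2^{B-1}-1)}\le K^{1/18}$. Then $X=u^2z_{B-3}=u^6z_{B-4}$. In the first stage, $XG(h/K)^2=O(XK^{-4/3})=O(w_{B-4})$, so the bound for \shrink\ in the same batch applies. Since $A_{B-4}$ is certified, the second stage has expected regret
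\[
\tO\big(XG^2\sqrt{h/z_{B-4}}\big)=\tO\big(u^2aK^{3/4}\big)=\tO(aK).
\]
The extra pivot adds $\tO(X|A|\mu(A)+K\sqrt X)=\tO(aK)$ to batch $B-2$, because $X\le a^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lcomp2}]
If Phase I reaches batch $B$, then \filter\ has accuracy $T$ and exhausts the horizon. A call to \shrink\ with intensity at least $T/64$ also exhausts it, and Phase II reaches this intensity by batch $B+3$. So only batches $0,\dots,B+3$ are used. Batch $0$ has expected regret $\tO(K)$.

Put $\gamma_0=1$. For $r=0$ and for $r$ in Phase I, all gaps in $A_r$ are at most $\gamma_r$ by Lemma~\ref{lem:filter}, and $\gamma_r\ge q^{-r/2}$. Let $c_r=q^{r+1}k_r\gamma_r$. Then batch $r+1$, in either phase, has expected regret $\tO(c_r+K)$. Its regret is zero if $k_r=1$.

We show by induction that $c_r\le2qH$ whenever $k_r\ge2$. First, $c_0=qK\le qH$. If \filter\ accepts in batch $r$, then $H\ge(k_r-1)q^{r/2}$, and so $c_r=qk_rq^{r/2}\le2qH$. If it rejects, we use \eqref{eq:key}. For $r=1$ this gives $c_1\le8q^2\sqrt K\le qK$, since $K\ge64q^3$. For $r\ge2$, since $k_{r-2}\ge64q^3$, it gives
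\[
c_r\le8q^{r+1}\sqrt{k_{r-2}/q^{r-1}}=8q^{3/2}q^{r/2}\sqrt{k_{r-2}}\le q^{r/2}k_{r-2}\le c_{r-2}.
\]
Each batch after $r^*+1$ has expected regret $\tO(qH)$, by Lemma~\ref{lem:shrink} and \eqref{eq:cert}.
\end{proof}

\section{A Pipelined Algorithm for Fixed Grids}

On a fixed grid, a batch cannot shrink along with the active set. So we need an accurate active set after \emph{every} batch. We obtain it by running overlapping selection tasks, one finishing in each batch. In this section we assume SST and STI.

Fix accuracies $1=x_0\le x_1\le\dots\le x_{B-1}\le T$ and budgets $n_1,\dots,n_B\ge1$ with $n_B=T$. Call them \emph{feasible} if each $r<B$ with $x_r>x_{r-1}$ satisfies one of the following, for some reals $G,h\in[1,K]$.
\begin{itemize}
\item[(F1)] $n_r\ge K^2x_r$.
\item[(F2)] $r=2$, $h=1$, $n_1\ge GKx_2$ and $n_2\ge(K/G)^2x_2$.
\item[(F3)] $r\ge3$, $n_{r-2}\ge G^2x_r$, $n_{r-1}\ge Kx_r$ and $n_r\ge(K/(Gh))^2x_r$. In addition, either $h=1$, or $r\ge4$ and $n_{r-3}\ge Gh^2x_r$.
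\end{itemize}

The algorithm maintains nested sets $A_r$, with $A_r=[K]$ for $r\le0$. If $x_r=x_{r-1}$, it keeps $A_r=A_{r-1}$. Otherwise \emph{task $r$} computes $A_r$ as described below. To \emph{prune} a set $D$ in batch $r$, estimate all its pairs to within $\tau=1/(2\sqrt{x_r})$ and keep the arms $j$ with $\max_{i\in D}\hat\eps_{i,j}\le\tau$.
\begin{itemize}
\item Under (F1), prune $A_{r-1}$.
\item Under (F3), run $\knock(\lceil G\rceil,\lceil h\rceil,x_r)$ in batches $r-3$ and $r-2$ on the sets $A_{r-4},A_{r-3},A_{r-2}$. With its output $p$, run $\filter(A_{r-2},\{p\},x_r)$ in batch $r-1$. If it accepts, set $A_r=C\cap A_{r-1}$. Otherwise prune $C\cap A_{r-1}$.
\item Under (F2), do the same, but run both the second stage and \filter\ in batch $1$. This is possible if we compare each of the $O(G)$ arms that could become $p$ with all $K$ arms.
\end{itemize}
Batch $r$ has the fixed size $\lceil\Lambda n_r\rceil$, cut off at time $T$, where $\Lambda$ is a sufficiently large polynomial in $\ell$. Unused steps compare an arm of $A_{r-1}$ with itself.

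\subsection{The Analysis}

\begin{lemma}\label{lem:pipe}
For feasible parameters, w.h.p.\ all tasks fit in their batches, and every arm used in batch $r$ has gap at most $3/\sqrt{x_{r-1}}$.
\end{lemma}
\begin{proof}
Pruning a set that contains arm $1$ keeps arm $1$ and leaves only gaps at most $x_r^{-1/2}$. By Lemma~\ref{lem:filter} and induction, $1\in A_r$ and all gaps in $A_r$ are at most $x_r^{-1/2}$. Earlier tasks never use the randomness of task $r$, so Lemma~\ref{lem:knock} applies. An arm used in batch $r$ either lies in $A_{r-1}$, or is a pivot with gap at most $2\mu(A_{r-1})+x_{r+1}^{-1/2}$. This proves the gap bound.

If \filter\ rejects, then $|C|\le2\ell K/(Gh)$. So (F1)--(F3) say that each task needs $\tO(n_s)$ comparisons in each batch $s$ that it uses. At most four tasks share a batch.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Define the increasing function
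\begin{equation}\label{eq:F}
F(q)=\max\big\{Kq^{B/2},\ q^{B/2+1},\ K^2(q/K)^B\big\}.
\end{equation}
Its three terms attain the maximum for $q\le K$, $K\le q\le K^2$ and $q\ge K^2$, respectively. Let $F(q)=T$. Then $q\ge1$, and the claimed rate is $qK$. We take $n_r=qKx_{r-1}$. Since $\emin\eps_j\le\eps_j^2$, Lemma~\ref{lem:pipe} bounds the gap-dependent regret by $\tO(qK)$. It remains to choose feasible accuracies.

If $q\ge K^2$, take $x_r=(q/K)^r$. Then (F1) always holds and $n_B=T$. If $q<K^2$, take
\[
\nu=\min\big\{\sqrt q,\ \max\{1,qK^{-1/3}\}\big\},\qquad x_1=\max\{1,q/K\},\qquad x_2=\nu x_1,\qquad x_{r+2}=qx_r\quad(r\ge1).
\]
From $x_1$ on, consecutive ratios alternate between $\nu$ and $q/\nu\ge\nu$. Also $n_1\ge Kx_2$, and $n_r=Kx_{r+1}$ for $r\ge2$. In particular $n_B=Kx_1q^{B/2}=T$.

\emph{Task $1$.} If $x_1>1$, then $n_1=K^2x_1$, which is (F1).

\emph{Task $2$.} Suppose $\nu>1$, and take $G=q/x_2\in[1,K]$. Then (F2) reduces to $\nu^3x_1^2K\le q^3$. For $q\le K$ this follows from $\nu\le qK^{-1/3}$. For $q>K$ it follows from $\nu\le\sqrt q\le K$.

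\emph{Task $r\ge3$.} We have $n_{r-2}\ge Kx_{r-1}$, $n_{r-1}=Kx_r$ and $n_r\ge K\nu x_r$. We verify (F3) with $Gh=\sqrt{K/\nu}$. If $x_r=\nu x_{r-1}$, then $h=1$ works. Otherwise $r$ is odd and $qK^{-1/3}\le\nu<\sqrt q$. This forces $q<K^{2/3}$, $\nu<K^{1/3}$ and $x_1=1$. For $r=3$ we then have $n_1=Kx_3$, so $h=1$ works again. For $r\ge5$ take $G=K^{1/3}$ and $h=K^{1/6}/\sqrt\nu$. Then
\[
n_{r-2}/x_r=K\nu/q\ge K^{2/3}=G^2,\qquad n_{r-3}/x_r=K/q\ge K^{2/3}/\nu=Gh^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of the fixed-grid upper bound in Theorem~\ref{thm:minimax}]
Take $a$ and $z_j$ from the minimax schedule of length $B/2$. Put $x_r=z_{\lfloor(r-1)/2\rfloor}$ for $r\ge1$, and $n_r=aK\sqrt{x_{r-1}}$. If these are feasible, Lemma~\ref{lem:pipe} gives regret $\tO(aK)$. We have $n_1=Kz_1$ and $n_{2j}=n_{2j+1}=Kz_j$, so $n_B=T$. Only the tasks $r=2j+1\ge3$ are needed. For $j=1$, (F3) holds with $G=\sqrt K$ and $h=1$. For $j\ge2$, we have $z_j/z_{j-1}\le\sqrt a\le(T/K)^{1/3}\le K^{1/3}$. So (F3) holds with $G=K^{1/3}$ and $h=K^{1/6}$.
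\end{proof}

\section{Lower Bounds}

All our lower bounds use one family of instances. Fix $2\le m\le K$ and $0<\Delta\le\frac14$.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{\textbf{Family of instances.} Let $S$ be a set of $m$ arms, and let $i,j\in S$ be distinct.
\begin{itemize}
\item In $Z_S$, each arm of $S$ beats each arm outside $S$ by $\frac14$. All other pairs are tied.
\item $J_{S,\{i,j\}}$ is $Z_S$, except that $i$ and $j$ both beat each arm of $S\setminus\{i,j\}$ by $\Delta$.
\item $I_{S,i,j}$ is $J_{S,\{i,j\}}$, except that $i$ beats $j$ by $\Delta$.
\end{itemize}}}
\medskip

Regret is measured only on $I_{S,i,j}$; the other two serve as reference distributions. This instance has the tiers $\{i\}$, $\{j\}$, $S\setminus\{i,j\}$ and $[K]\setminus S$. The margin between two tiers depends only on the lower one, and does not decrease as that tier gets lower. So in any ordered triple, the outer margin is the larger of the two inner ones. Hence SST and STI hold. Arm $i$ is the unique best arm, and $\emin=\Delta$.

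Fix a policy, and draw $(S,i,j)$ uniformly. Let $Q$ be the law of the run when all outcomes follow $Z_S$. Let $s_r\le t_r$ be the number of comparisons between distinct arms of $S$ in batches $1,\dots,r$. Set $s_r=t_r=0$ for $r\le0$.

\begin{lemma}\label{lem:lb}
Let $r\le B$ and $\beta\in(0,1]$. Suppose that one of the following holds.
\begin{itemize}
\item[(i)] $Q(s_{r-1}\le V,\ t_r\ge N)\ge\beta$. In this case put $D=\max\{1,V/m\}$.
\item[(ii)] $t_r\ge N$ on every run, and $Q(s_{r-2}\le V,\ s_{r-1}\le V')\ge\beta$. In this case put $D=\max\{1,V/m+V'/m^2\}$.
\end{itemize}
Then, for $\Delta=\sqrt{\beta/(100D)}$, some instance $I_{S,i,j}$ has $\E[R(T)]\ge\beta\Delta N/8$. In particular, the policy's gap-dependent regret $\rho$ and minimax regret $R^*$ satisfy
\begin{equation}\label{eq:lb}
\rho\ge\frac{\beta^2N}{800D},\qquad R^*\ge\frac{\beta^{3/2}N}{80\sqrt D}.
\end{equation}
\end{lemma}
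\begin{proof}
Let $\mathcal E$ be the event in the hypothesis. The \emph{record} of a run consists of $(S,i,j)$, the policy's randomness, and the outcomes of batches $1,\dots,r-1$. We stop recording just before any batch that would make a stated bound on $s_{r-2}$ or $s_{r-1}$ fail. The record determines whether $\mathcal E$ holds. On $\mathcal E$, it also determines which comparisons are made in batches $1,\dots,r$.

Let $P$ be the law of the record when outcomes follow $I_{S,i,j}$. In case (i), let $Q'$ be its law under $Q$. In case (ii), let $Q'$ be its law when batches $1,\dots,r-2$ follow $Z_S$ and batch $r-1$ follows $J_{S,\{i,j\}}$. In case (ii), $\mathcal E$ is decided before the outcomes of batch $r-1$ are seen. So $Q'(\mathcal E)\ge\beta$ in both cases.

On $\mathcal E$, let $f$ be the fraction of the $2t_r$ arms played in batches $1,\dots,r$ that differ from $i$. Off $\mathcal E$, let $f=0$. On $I_{S,i,j}$, the regret is at least $\Delta Nf$. The law $Q'$ is invariant under exchanging $i$ and $j$, and every arm differs from at least one of them. Hence $\E_{Q'}f\ge\beta/2$.

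The outcome of a recorded comparison has different laws under $Q'$ and $P$ in only two situations. In a batch that follows $Z_S$, the pair must lie in $S$ and meet $\{i,j\}$. In a batch that follows $J_{S,\{i,j\}}$, the pair must equal $\{i,j\}$. Each such comparison contributes $-\frac12\ln(1-4\Delta^2)\le3\Delta^2$ to the divergence. Under $Q'$ and given $S$, the list of recorded pairs is independent of $(i,j)$. A fixed pair in $S$ meets $\{i,j\}$ with probability at most $4/m$, and equals it with probability at most $4/m^2$. By the chain rule,
\[
\mathrm{KL}(Q'\,\|\,P)\le12\Delta^2D\le\beta/8 .
\]
Now use $0\le f\le1$, the triangle inequality in $L^2$, and the bound $\int(\sqrt{dP}-\sqrt{dQ'})^2\le\mathrm{KL}(Q'\|P)$:
\[
\sqrt{\E_Pf}\ \ge\ \sqrt{\E_{Q'}f}-\sqrt{\mathrm{KL}(Q'\|P)}\ \ge\ \sqrt{\beta/8}.
\]
So the expected regret, averaged over $(S,i,j)$, is at least $\beta\Delta N/8$.
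\end{proof}

\subsection{Adaptive Grids}

Take $m=K$ and thresholds $K=N_0\le N_1\le\dots\le N_{B-1}$. On every run, either there is a first $r<B$ with $t_r\ge N_r$, or there is none. One of these $B$ possibilities has $Q$-probability at least $1/B$. Since $t_B=T$, Lemma~\ref{lem:lb} applies with $\beta=1/B$ and
\begin{equation}\label{eq:alt}
(N,D)=\Big(N_r,\frac{N_{r-1}}K\Big)\text{ for some }r<B,\qquad\text{or}\qquad(N,D)=\Big(T,\ \frac{N_{B-2}}K+\frac{N_{B-1}}{K^2}\Big).
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Let $q=\min\{T^{1/B},(T/K)^{1/(B-1)}\}$ and $N_r=Kq^r$. In the first case of \eqref{eq:alt}, $N/D=qK$. In the second, $qKD=Kq^{B-1}+q^B\le2T$. So \eqref{eq:lb} gives $\rho=\Omega(qK/B^2)$ for every $B\ge2$. This is the claim, unless $B=3$ and $T<K^3$.

In that case let $L=13000\rho$ and $m=\lceil\sqrt L\rceil+1$. If $m>K$, then $\rho=\Omega(K^2)=\Omega(KT^{1/3})$ and we are done. Otherwise use Lemma~\ref{lem:lb} with this $m$ and $\beta=\frac14$. By \eqref{eq:lb}, neither of its hypotheses can hold with $N\ge LD$. Put $V=4Lm^2/K^2$ and $D_1=\max\{1,V/m\}$. Then
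\[
Q(t_1\ge L)<\tfrac14,\qquad Q(t_1<L,\ s_1>V)\le\tfrac14,\qquad Q(s_1\le V,\ t_2\ge LD_1)<\tfrac14 .
\]
The first and third bounds come from case (i) with $r=1$ and $r=2$. The second is Markov's inequality: batch $1$ is chosen independently of $S$, and a fixed pair lies in $S$ with probability at most $m^2/K^2$.

It follows that $Q(s_1\le V,\ s_2\le LD_1)\ge\frac14$. Case (ii) with $r=3$ now gives
\[
T<L\,(D_1+LD_1/m^2)\le2LD_1=O\big(\rho+\rho^{5/2}/K^2\big).
\]
Hence $\rho=\Omega(\min\{T,K^{4/5}T^{2/5}\})$.
\end{proof}

\begin{proof}[Proof of the adaptive-grid lower bounds in Theorem~\ref{thm:minimax}]
Let $N_r=Kz_r$, from the minimax schedule of length $b\in\{B-1,B\}$. In the first case of \eqref{eq:alt}, $N/\sqrt D=\Psi_b$. In the second, $D=z_{B-2}+z_{B-1}/K\le2z_{b-1}$. For $b=B$ this is clear, and for $b=B-1$ it holds because $z_{B-1}/z_{B-2}\le K$ in the stated range. So $N/\sqrt D\ge\Psi_b/\sqrt2$, and \eqref{eq:lb} gives $R^*=\Omega(\Psi_b/B^{3/2})$.
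\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:inst}]
Take $m=2$, so that $H\le4K+1/\Delta$. Let $q=(KT)^{1/B}\ge K^3$ and $V_r=q^r/K$. If $Q(t_1\ge qK/16)\ge\frac14$, then case (i) with $r=1$ gives an instance with regret $\Omega(qK)$ and $H=O(K)$.

Otherwise, Markov's inequality as above gives $Q(s_1\le V_1)\ge\frac12$. On this event, consider the first $r\ge2$ with $t_r\ge V_r$. It exists because $V_B=T$. So, for some $r\ge2$, case (i) holds with $\beta=1/(2B)$, $N=V_r$ and $D=V_{r-1}/2\ge K^2/2$. Then $1/\Delta\ge4K$, so $H\le2/\Delta$. The instance ratio is at least $\beta\Delta^2N/16=\Omega(q/B^2)$.
\end{proof}

\subsection{Fixed Grids}

On a fixed grid, case (ii) applies to \emph{every} batch $r$, with $m=K$, $\beta=1$, $N=t_r$ and
\begin{equation}\label{eq:fixedD}
D\le2\max\{1,\ t_{r-2}/K,\ t_{r-1}/K^2\}.
\end{equation}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
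Let $q=1600\rho/K$. By \eqref{eq:lb} and \eqref{eq:fixedD},
\[
t_r\le\max\{qK,\ q\,t_{r-2},\ (q/K)\,t_{r-1}\}.
\]
We solve this recursion by induction on $r$. If $q<1$, then $t_r<K\le T$ for all $r$, which is impossible. If $1\le q\le K^2$, then $t_{2j-1}\le Kq^j$ and $t_{2j}\le\max\{K,q\}\,q^j$. If $q\ge K^2$, then $t_r\le K^2(q/K)^r$. In both remaining cases $T=t_B\le F(q)$, with $F$ as in \eqref{eq:F}. Thus $\rho\ge KF^{-1}(T)/1600$, as claimed.
\end{proof}

\begin{proof}[Proof of the fixed-grid lower bound in Theorem~\ref{thm:minimax}]
Since $t_{r-1}\le T\le K^2$, inequalities \eqref{eq:lb} and \eqref{eq:fixedD} give $t_r\le120R^*\sqrt{\max\{1,t_{r-2}/K\}}$. Take the minimax schedule of length $B/2$. If $120R^*<aK$, then $t_{2j}<Kz_j$ for all $j\ge1$ by induction. This contradicts $t_B=T=Kz_{B/2}$. So $R^*\ge\Psi_{B/2}/120$.
\end{proof}

\end{document}
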